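# Swap Regret with Feedback Graphs and Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study swap regret in adversarial online learning with $K$ actions, a feedback graph with domination number $\gamma$, and unit switching costs. For every undirected graph in which at least half of the vertices have at least $\log_2T$ non-neighbors, the minimax swap regret is $\tilde\Theta(\min\{T,(K\gamma)^{1/3}T^{2/3}\})$. For bandits this is $\tilde\Theta(\min\{T,K^{2/3}T^{2/3}\})$. The condition cannot be dropped. On denser graphs a learner can save negative regret and spend it on exploration, and infinitely many polynomially different rates occur. We also determine the exponent of $T$ for every directed graph. In particular, every tournament with self-loops admits swap regret $\tilde O(\sqrt T)$.

## 1 Introduction

In prediction with expert advice, a learner repeatedly selects one of $K$ actions and is compared with the best fixed action. This is *external regret*. *Swap regret* (Blum and Mansour, 2007) compares the learner with every rule of the form "whenever you played $i$, play $\phi(i)$ instead". It is the notion underlying correlated equilibria, and it certifies that each action was a good choice on the rounds in which it was used.

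A *feedback graph* (Mannor and Shamir, 2011) specifies which losses an action reveals, and a *switching cost* charges for each change of action. Consider a firm that rotates among suppliers. It pays to change contracts, learns about some competitors of its current supplier, and would like no supplier to be one that it should always have replaced by another.

External regret in this model is now well understood. For bandits the rate is $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). Improving on Rangi and Franceschetti (2019), Arora, Marinov and Mohri (2019) obtained $\tilde O(\gamma^{1/3}T^{2/3})$, with a matching lower bound for disjoint unions of stars. Cesa-Bianchi et al. (2026) then characterized the rate for every graph.

For swap regret, mini-batching gives $\tilde O((K\gamma)^{1/3}T^{2/3})$. The best lower bound that we can derive from earlier work is $\tilde\Omega(\gamma^{1/3}T^{2/3}+\sqrt{KT})$ on non-complete undirected graphs, the second term being due to Dagan et al. (2024). We know of no earlier bound below $T^{2/3}$ even for the directed 3-cycle.

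This paper makes three contributions.

1. We prove that $(K\gamma)^{1/3}T^{2/3}$ is the minimax rate on all undirected graphs that are not nearly complete (Corollary 4.3).
2. We show that it is not the rate on nearly complete graphs. If every vertex has $d$ non-neighbors, for a constant $d\ge1$, the rate is $T^{2/3}+T(K/T)^{1/3+\Theta(1/d)}$ up to logarithms (Corollary 4.4). External regret does not distinguish these graphs.
3. We extend the $\sqrt T$, $T^{2/3}$, $T$ classification of all directed graphs from external regret to swap regret (Corollary 3.4).

Section 2 gives the setup, Section 3 the algorithms, and Section 4 the lower bounds. Related work and all proofs are in the appendices.

## 2 Problem Setup and Notation

Let $V$ be a set of $K\ge2$ actions, and let $T\ge2$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$. At round $t$ the player selects $a_t$ and observes $\ell_t(j)$ for $j\in N(a_t)$, the out-neighborhood of $a_t$ in a known graph $G$. As in Arora et al. (2019), the first action counts as a switch and performance is measured by pseudo-regret:
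$$R_T(\mathcal A)=\max_{\phi:V\to V}\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)-\ell_t(\phi(a_t))+1_{a_t\ne a_{t-1}}\Big].$$
We call this the swap regret and denote its minimax value by $R_T^*(G)$.

An *undirected* graph is symmetric and has all self-loops. A graph is *observable* if the sets $N(w)$ cover $V$, and $\gamma$ is the least number of them needed to do so.

For a pair $e=(i,j)$ of distinct actions, let $O_e=\{w:i,j\in N(w)\}$. The pair is *visible* if $O_e\neq\emptyset$, and *comparable* if $O_e$ contains $i$ or $j$. A graph is *strongly revealing* if all pairs are comparable.

We use Theorem 1 of Cesa-Bianchi et al. (2026). It states that minimax external regret with switching costs is:

- $\tilde\Theta(\sqrt T)$ on strongly revealing graphs;
- $\tilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$ on all other observable graphs;
- $\Theta(T)$ on the remaining graphs.

These lower bounds also apply to $R_T^*(G)$, since $\phi$ may be constant.

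Tildes hide factors polylogarithmic in $K$ and $T$. For $b\ge1$, define
$$\Psi_b(m)=T\min\{1,m/T\}^{b/(3b-1)}.$$
For $m\le T$, this increases with $b$ from $\sqrt{mT}$ to $\Psi_\infty(m)=m^{1/3}T^{2/3}$. If $m\ge1$ and $b\ge\frac12\log_2T$, then $\Psi_b(m)\ge\Psi_\infty(m)/2$.

## 3 Adaptive Mini-batch Algorithms

All our algorithms divide time into $T'=\lceil T/n\rceil$ mini-batches of length $n$, padding with zero losses. Proofs are in Appendix B.

### 3.1 Algorithm for General Feedback Graphs

The baseline combines standard tools. In each mini-batch, play one action drawn by the algorithm of Blum and Mansour, and visit each vertex of a minimum dominating set at one random round.

**Theorem 3.1.** *Every observable graph satisfies $R_T^*(G)=O\big((K\gamma\log K)^{1/3}T^{2/3}\big)$.*

### 3.2 A Mini-batch That Pays for Its Variance

To do better, we must handle the variance of estimates formed over long mini-batches. A large variance means that a loss difference is predictable at some time scale, and the player can profit by betting on the prediction. Cesa-Bianchi et al. (2026) introduced this principle for external regret. We need a version for arbitrary, non-reversible weights on swaps.

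A vector $\pi\ge0$ *balances* nonnegative weights $Q_{ij}$ if the flow $F_{ij}=\pi_iQ_{ij}$ has equal inflow and outflow at every vertex. Any multiple of a stationary distribution of the chain with rates $Q$ does so.

The routine takes as input a length $n=2^h\ge2$, weights $Q$ on visible pairs, a vector $\pi\neq0$ balancing $Q$, and a vector $\nu$. We require that $\nu_i\ge1/(nK)$ and that $p=\pi+\nu$ is a probability vector.

Write $o_e=p(O_e)$ and $X_{ij}(U)=\sum_{t\in U}(\ell_t(i)-\ell_t(j))$, omitting $U$ when it is the whole mini-batch. For each power of two $\tau\le n$, let $\mu_\tau$ be the distribution proportional to $\min\{1,p_wn/\tau\}$. Let $\tau_e$ be the largest power of two that is at most $\max\{1,o_en\}$. As in Arora et al. (2019), unlikely observers thus receive short visits.

To *measure* a dyadic interval $U$, draw $\tau'$ uniformly from $\{1,2,4,\dots,n\}$, a uniform dyadic interval $J\subseteq U$ of length $\min\{\tau',|U|\}$, and $w'\sim\mu_{\tau'}$. Play $w'$ on $J$ and, for each visible pair $e$, set
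$$\hat X_e=\frac{(h+1)\,|U|}{|J|\,\mu_{\tau_e}(O_e)}\,1\{\tau'=\tau_e,\ w'\in O_e\}\,X_e(J).$$
This is an unbiased estimate of $X_e(U)$.

**Algorithm 1 (one mini-batch).**

1. Draw $\tau$ uniformly from $\{1,2,4,\dots,n/2\}$, a uniform dyadic interval $I$ of length $\tau$, and $w\sim\mu_\tau$. Let $I'$ be the sibling of $I$.
2. A *betting rule* maps $I$, $w$ and the losses that $w$ reveals on $I$ to a vector $f\in[-1,1]^V$ with $\sum_i\pi_if_i=0$. It returns $f=0$ when $I'$ precedes $I$.
3. Choose one of the following modes with probability $1/8$ each, and otherwise none.
   - *Measure:* measure the whole mini-batch.
   - *Bet:* play $w$ on $I$. On $I'$, play one action drawn from $(p_i+\pi_if_i)_i$.
   - *Audit:* play $w$ on $I$ and measure $I'$.
4. On all other rounds, play one independently drawn background action.
5. Return $Y_{ij}=8\hat X_{ij}1_{\rm measure}$ and $Z_{ij}=Y_{ij}+f_i\hat X_{ij}1_{\rm audit}$.

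**Lemma 3.2.** *Suppose that losses lie in a fixed finite subset of $[0,1]$, and that $|V\setminus O_e|\le B$ for all visible $e$. Let $\Lambda=10^3(h+1)^4(B+1)^4$. There are a background distribution and a betting rule such that, on every loss sequence, Algorithm 1 switches at most five times and the following hold for visible pairs.*

*(a) $\mathbb EY_e=X_e$ and $|Y_e|,|Z_e|\le\Lambda n$.*

*(b) $\mathbb E\sum_t1_{a_t=i}(\ell_t(i)-\ell_t(j))=\pi_i\mathbb EZ_{ij}+\nu_iX_{ij}$.*

*(c) $\mathbb E\sum_eF_e\big(Z_e+\frac{o_e}{\Lambda n}Z_e^2\big)\le\sum_eF_e$.*

Rounding the losses down to multiples of $1/T$ changes the regret by at most one, so finiteness is no restriction. The betting rule comes from the minimax theorem, and we do not claim that it is efficiently computable.

### 3.3 Algorithm for Strongly Revealing Graphs

A *scalar learner* with rate $\eta$ starts from $q=1$. On input $x$, it replaces $1/q$ by $\max\{1,1/q-\eta x\}$. This is a one-dimensional log-barrier update.

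Give each comparable ordered pair a scalar learner, and let $Q_{ij}$ be its weight. In each mini-batch, run Algorithm 1 with $\nu_i=1/(nK)$ and feed $\pi_iZ_{ij}$ to the learner of $(i,j)$.

**Theorem 3.3.** *On every directed graph, this algorithm, suitably tuned, has regret $\tilde O(K^4\sqrt T)$, switching costs included, against every $\phi$ such that each pair $(i,\phi(i))$ with $\phi(i)\ne i$ is comparable.*

Only swaps between incomparable actions can therefore force a rate above $\sqrt T$. Together with Theorem 3.1 and the lower bounds quoted in Section 2, this gives the following.

**Corollary 3.4.** *For every fixed graph, $R_T^*(G)$ is $\tilde\Theta(\sqrt T)$ if $G$ is strongly revealing, $\tilde\Theta(T^{2/3})$ if $G$ is observable but not strongly revealing, and $\Theta(T)$ otherwise.*

### 3.4 Algorithm for Nearly Complete Graphs

Let $G$ be undirected with at most $d\ge1$ non-neighbors per vertex, and set $b=2d$. Every pair is observed by all but at most $b$ actions.

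Suppose that every action in a small set $C$ has regret at most $-y$ against every action outside $C$. The player can then spend $y$ rounds in $C$ at no cost in swap regret, even if these actions have become poor, provided it keeps its regret within $C$ small. Those rounds observe almost every pair. Our algorithm first rewards the accumulation of such credit and then spends it.

Let $\mathcal D$ be the set of loopless digraphs on $V$ with out-degrees at most $b$ in which every nonempty set of at most $b$ vertices has an outgoing arc. The parameters $n,\lambda,\beta$ and all learning rates are given in Appendix B.4.

**Algorithm 2.**

1. *Saving stage.* For each $i$, run Hedge on $N(i)$ and a scalar learner for each $j\notin N(i)$. These give weights $q_{ij}$. Also run Hedge on $\mathcal D$, and let $P$ be its mean adjacency matrix.
2. In each mini-batch, run Algorithm 1 with $Q=q+\lambda P$ and $\nu_i=1/(nK)$. The gain of $(i,j)$ is $x_{ij}=\pi_iZ_{ij}$, with $x_{ii}=0$. A digraph gains the sum over its arcs. Let $\hat R$ denote cumulative gains in this stage.
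3. End the stage once $\max_{A\in\mathcal D}\hat R(A)\le-b^2\beta T$. Let $s_i=\max_j\hat R_{ij}$. Find weights $y_C\ge0$ on sets with $1\le|C|\le b$ such that
$$\sum_Cy_C=\beta T,\qquad \hat R_{ij}+\sum_{C:\,i\in C,\ j\notin C}y_C\le s_i\quad\text{for all }i,j.\tag{1}$$
4. *Spending stage.* Restart the learners for $q$. Run Algorithm 1 with $Q=q$ and $\nu_i=\frac1{nK}+\sum_C\frac{y_C}T\pi^C_i$. Here $\pi^C$ is a distribution on $C$ that balances the weights of separate scalar learners, one for each ordered pair in $C$, which are fed $\pi_i^CY_{ij}$.

**Theorem 3.5.** *If $G$ is undirected and every vertex has at most $d$ non-neighbors, then*
$$R_T^*(G)\le\mathrm{poly}(d,\log KT)\,\big(T^{2/3}+\Psi_{2d}(K)\big).$$

## 4 Lower Bound

### 4.1 Lower Bound for Disjoint Clusters

A *cluster* is a set of vertices with a distinguished subset of *hidden* vertices, subject to two conditions. No hidden vertex is adjacent to another vertex of the cluster. Every vertex of $G$ has at most $L=\lceil100\log_2(2KT)\rceil$ neighbors among the hidden vertices.

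**Theorem 4.1.** *Suppose an undirected graph contains $s$ disjoint clusters, each with $z$ hidden vertices and $p+2k$ other vertices, where $s,p,z\ge1$ and $0\le k\le\log_2T$. Then $R_T^*(G)=\tilde\Omega(\Psi_{k+3/2}(spz))$.*

The construction has about $sp$ phases. In each one, the player must decide whether some hidden vertex is slightly better than a default action. Two obstacles prevent the costs of these decisions from simply adding up.

First, the player could use one action in many phases, so that no single swap collects its mistakes. Trees of auxiliary actions force it to use a new default in each phase.

Second, the player could explore on credit, as Algorithm 2 does. The $2k$ extra vertices of each cluster form a ladder that limits this credit, and longer ladders leave less of it. The proof is in Appendix C.

### 4.2 Lower Bound for Undirected Graphs

In Appendix D we find clusters in any graph with enough missing edges.

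**Theorem 4.2.** *If $G$ is undirected and at least half of its vertices have at least $d\ge1$ non-neighbors, then $R_T^*(G)=\tilde\Omega(\Psi_{\lceil d/2\rceil+1/2}(K\gamma))$.*

Combining this with Theorem 3.1 gives our main tight bound.

**Corollary 4.3.** *If $G$ is undirected and at least half of its vertices have at least $\log_2T$ non-neighbors, then*
$$R_T^*(G)=\tilde\Theta\big(\min\{T,(K\gamma)^{1/3}T^{2/3}\}\big).$$

For non-complete graphs with $K=O(\log T)$, the same formula follows from the external regret lower bound. It therefore holds for bandits, and for non-complete disjoint unions of stars, for all $K$ and $T$.

Theorems 3.5 and 4.2 and the external regret bound also give the following.

**Corollary 4.4.** *Fix $d\ge1$. If $G$ is undirected and every vertex has exactly $d$ non-neighbors, then*
$$\tilde\Omega\big(T^{2/3}+\Psi_{\lceil d/2\rceil+1/2}(K)\big)\le R_T^*(G)\le\tilde O\big(T^{2/3}+\Psi_{2d}(K)\big).$$

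For example, at $T=K^2$ the regret is $TK^{-1/3-\Theta(1/d)}$, so infinitely many polynomially different rates occur. For the complete graph minus a perfect matching and $T\ge K$, the term depending on $K$ lies between $K^{3/7}T^{4/7}$ and $K^{2/5}T^{3/5}$.

## 5 Conclusion

We determined the exponent of $T$ in swap regret with switching costs for every feedback graph, and the full rate for undirected graphs that are not nearly complete. On nearly complete graphs, negative regret can finance exploration, and the rate depends on how many edges are missing.

Three questions remain open: the exact exponent for each fixed $d$, the optimal dependence on $K$ for strongly revealing graphs, and an efficient implementation.

## A Related Work

Our algorithms use the stationary-distribution reduction of Blum and Mansour (2007). Arora et al. (2012) applied mini-batching to swap regret. Together with the bandit bound of Ito (2020), their reduction already gives $\tilde O(K^{2/3}T^{2/3})$ for bandits.

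The idea of paying for variance by reacting to comparisons on all time scales is due to Cesa-Bianchi et al. (2026), who steer a reversible chain. Lemma 3.2 replaces that chain by bets, and uses audits to estimate the effect of the bets on each swap. The log-barrier is standard (see Agarwal et al., 2017). The packing (1) is modeled on the dual of the minimum arborescence problem (Edmonds, 1967).

Tree-structured adversaries for swap regret are due to Dagan et al. (2024) and Peng and Rubinstein (2024). The guard trees below are a variant of their idea. The multi-scale random walk is that of Dekel et al. (2014), and Cesa-Bianchi et al. (2026) also combine it with noisy loss differences. Hiding the best action in an independent set of which every vertex sees little follows Alon et al. (2015).

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

We may assume $T\ge K\gamma\log K$, since the regret is at most $2T$. Take $n=\lceil(\gamma^2T/(K\log K))^{1/3}\rceil\ge\gamma$.

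In each mini-batch, visit the dominating vertices at distinct uniformly random rounds. This gives an unbiased estimate, in $[0,1]^V$, of the average loss vector. On any $T'$ such vectors, the distributions of the Blum–Mansour algorithm have swap regret $O(\sqrt{T'K\log K})$. The total regret is $O(n\sqrt{T'K\log K}+\gamma T')$, which is the stated bound. ∎

### B.2 Proof of Lemma 3.2

**Sampling.** The normalizing constant of $\mu_\tau$ is at least one, so $\frac\tau n\mu_\tau\le p$.

We have $o_en\ge|O_e|/K\ge1/(B+1)$. For $\tau\le\tau_e$, the unnormalized mass of $O_e$ is therefore at least $\min\{1,o_en/\tau\}\ge1/(B+1)$. That of its complement is at most $B$. Hence
$$\mu_\tau(O_e)\ge\omega:=(B+1)^{-2}\qquad(\tau\le\tau_e).\tag{2}$$
This gives (a). At most two intervals interrupt the background action, so there are at most five switches.

Take $f=0$, and let $\zeta_i$ be the probability that step 3 prescribes action $i$ at round $t$. Each of $I,I',J$ is uniform given its length, so $\zeta$ does not depend on $t$. The three modes use five intervals in total, and so $\zeta\le\frac58p$. Let the background distribution be proportional to $p-\zeta$. For any betting rule,
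$$\mathbb P(a_t=i)=p_i+\tfrac18\pi_i\,\mathbb E[f_i1_{t\in I'}],\qquad \mathbb EZ_{ij}=X_{ij}+\tfrac18\mathbb E[f_iX_{ij}(I')].$$
This proves (b).

**Second moment.** Let $v_e(\tau)=\frac1n\sum_{|J|=\tau}X_e(J)^2$, where the sum is over dyadic intervals. Let $v_e$ be the sum of $v_e(\tau)$ over powers of two $\tau\le\tau_e$.

When $U$ is measured, put $\sigma=\min\{\tau_e,|U|\}$. Since $|U|/\sigma\le n/\tau_e\le2/o_e$,
$$\mathbb E\hat X_e^2\le\frac{h+1}\omega\,\frac{|U|}\sigma\, n\,v_e(\sigma)\le\frac{2(h+1)n}{\omega\, o_e}v_e.$$
Thus $o_e\mathbb EZ_e^2\le17(h+1)nv_e/\omega$ for every rule. It suffices to find a rule such that, on every loss sequence,
$$\frac18\mathbb E\sum_{ij}F_{ij}f_iX_{ij}(I')+\frac{17(h+1)}{\omega\Lambda}\sum_eF_ev_e\le\sum_eF_e.\tag{3}$$
Here we used $\sum_eF_eX_e=0$, which follows from balance.

The left side of (3) is affine in the rule. The rules form a polytope, and there are finitely many loss sequences. By the minimax theorem, it suffices to prove (3) in expectation under an arbitrary prior on loss sequences, using a rule that depends on the prior.

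**The bet.** For a left sibling $I$, let $u\in[0,\tau]^V$ be the conditional mean of $\sum_{t\in I'}\ell_t$ given the losses that $w$ reveals on $I$. Let $\bar u$ be its $\pi$-weighted average, and set $f_i=(\bar u-u_i)/\tau$. By balance,
$$\sum_{ij}F_{ij}f_i(u_i-u_j)=-\frac1{2\tau}\sum_{ij}F_{ij}(u_i-u_j)^2.$$

Let $y_{e,I}=\mathbb E[X_e(I')\mid X_e(I)]$. Let $\Gamma_e=\frac1n\sum_I\mathbb Ey_{e,I}^2$, where the sum is over left siblings of length less than $\tau_e$.

If $w\in O_e$, its observations determine $X_e(I)$, so Jensen's inequality gives $\mathbb E(u_i-u_j)^2\ge\mathbb Ey_{e,I}^2$. Each interval of length $\tau$ is drawn with probability $\tau/(hn)$. By (2), the first term of (3) is at most $-\frac\omega{16h}\sum_eF_e\Gamma_e$.

For the second term, we have
$$2\,\mathbb E[X_e(I)X_e(I')]=2\,\mathbb E[X_e(I)y_{e,I}]\le\tfrac1h\mathbb EX_e(I)^2+h\,\mathbb Ey_{e,I}^2.$$
Therefore
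$$\mathbb Ev_e(2\tau)\le\Big(1+\frac1h\Big)\mathbb Ev_e(\tau)+\frac hn\sum_{I\text{ left},\,|I|=\tau}\mathbb Ey_{e,I}^2.$$
Since $v_e(1)\le1$ and $(1+1/h)^h\le3$, we obtain $\mathbb Ev_e\le3(h+1)(1+h\Gamma_e)$. With $\Lambda=10^3(h+1)^4/\omega^2$, the total coefficient of $F_e\Gamma_e$ in (3) is nonpositive, and the remainder is at most $\sum_eF_e$. ∎

### B.3 Proof of Theorem 3.3

**Lemma B.1.** *On at most $T'$ inputs with $\eta|x_t|\le1/2$, a scalar learner satisfies*
$$\Big(\sum_tx_t\Big)^+\le\sum_t\big(q_tx_t+\eta q_t^2x_t^2\big)+\frac{\log(1+T')}\eta.$$
*If $|x_t|\le\Lambda n$, the* slow rate *$\eta=1/(2\Lambda n\sqrt{T'})$ gives $(\sum_tx_t)^+\le\sum_tq_tx_t+3\Lambda n\sqrt{T'}\log(1+T')$.*

*Proof.* Write $y_t=1/q_t$ and $y_{t+1}=y_t-\eta x_t+c_t$, where $c_t\ge0$. Since $y_t\ge1=y_1$, we have $\eta(\sum x_t)^+\le\sum c_t$. If $c_t>0$, then $y_{t+1}=1$. So in all cases,
$$\log y_{t+1}\ge c_t+\log(y_t-\eta x_t)\ge c_t+\log y_t-\eta q_tx_t-(\eta q_tx_t)^2.$$
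Sum over $t$ and use $y_t\le1+T'$. The second claim follows by substitution. ∎

For the theorem, take $B=K-1$ and $\eta=1/(K\Lambda n)$. We have $F_{ij}\le\pi_i$, and balance gives $F_{ij}\le K\pi_j$. A comparable pair thus has $o_{ij}\ge\min\{\pi_i,\pi_j\}\ge F_{ij}/K$. The quadratic term in Lemma B.1 is then
$$\eta F_e^2Z_e^2\le F_e\frac{o_e}{\Lambda n}Z_e^2.$$

Apply Lemma 3.2(c) in each mini-batch, conditionally on the past. This gives
$$\mathbb E\sum_{ij}\Big(\sum_{\text{batches}}\pi_iZ_{ij}\Big)^+\le KT'+K^3\Lambda n\log(1+T').$$
By (b), the regret against $\phi$ exceeds this by at most $6T'$, which accounts for $\nu$ and the switches.

Choose a power of two $n\ge2$ within a factor two of $\sqrt T/K^3$. If $\sqrt T/K^3<2$, the trivial bound $2T$ suffices. ∎

### B.4 Proof of Theorem 3.5

In this proof, $\lesssim$ hides factors polynomial in $d$ and $\log KT$. Since $\gamma\le d+1$, Theorem 3.1 handles $K\le b$. The case $T<K$ is trivial. Otherwise all pairs are visible, we may take $B=b$, and $\mathcal D$ is nonempty because it contains a Hamiltonian cycle.

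Let $n$ be the largest power of two that is at most $\min\{T^{1/3},(T/K)^{b/(3b-1)}\}$. Set
$$\rho=n^{1/b},\qquad\beta=\rho/n=\rho^{1-b},\qquad\lambda=2b^2/\rho.$$

Suppose first that $\rho<2b^2$. The number $n_0=(T/K)^{1/3}$ is less than $2n$, so
$$K^{1/3}T^{2/3}=n_0^{1/(3b-1)}\Psi_b(K)\le4b^2\Psi_b(K),$$
and Theorem 3.1 again suffices.

Assume from now on that $\rho\ge2b^2$. Then $\lambda\le1$ and $\beta\le1/8$, and each row of $Q$ sums to at most $1+d+b\le2b$. We show that the regret is $\lesssim T/n$, using
$$Kn/\beta\le T/n,\qquad\sqrt{nT}\le T/n,\qquad\sqrt{nTK}/\rho\le T/n.\tag{4}$$

The Hedge learner of action $i$ uses rate $\eta_0=1/(\Lambda n)$. Its standard guarantee is
$$\max_{j\in N(i)}\sum_{\text{batches}} x_{ij}\le\sum_{\text{batches}}\sum_{j\in N(i)}q_{ij}(x_{ij}+\eta_0x_{ij}^2)+\frac{\log K}{\eta_0}.$$
The scalar learners use rate $\beta/(2b\Lambda n)$ unless stated otherwise.

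For adjacent pairs, $o_{ij}\ge\pi_i$, so the quadratic terms of Hedge are bounded by those in Lemma 3.2(c). For non-adjacent pairs, the same holds for the terms in Lemma B.1 provided that
$$o_{ij}\ge\beta\pi_iq_{ij}/(2b).\tag{5}$$

**Saving stage.** Let $1\le|C|\le b$. Every digraph in $\mathcal D$ has an arc leaving $C$, so the flow out of $C$ is at least $\lambda\min_C\pi$. The flow into $C$ is at most $2b\,\pi(V\setminus C)$. Hence
$$\pi(V\setminus C)\ge(b/\rho)\min_C\pi.$$

For a non-adjacent pair, start from $C=\{i,j\}\subseteq V\setminus O_{ij}$. The complement of $C$ consists of $O_{ij}$ and at most $b-2$ other vertices. So either $O_{ij}$ or one of those vertices has mass at least $\min_C\pi/\rho$. In the second case, add that vertex to $C$ and repeat.

After at most $b-2$ additions, we obtain $o_{ij}\ge\beta\min\{\pi_i,\pi_j\}$. This implies (5), since $q_{ij}\le1$ and $\pi_iq_{ij}\le2b\pi_j$.

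The gains of digraphs are at most $b\Lambda n$ in absolute value, and $|\mathcal D|\le K^{bK}$. With its standard tuning, Hedge on $\mathcal D$ has regret $\lesssim\sqrt{nTK}$ on every prefix. When the stage ends, by the stopping rule or at the horizon, $\max_A\hat R(A)\ge-b^2\beta T-b\Lambda n$. By (4),
$$-\lambda\sum_{\text{batches}}\langle P,x\rangle\lesssim\big(\beta T+\sqrt{nTK}\big)/\rho\lesssim T/n.$$

Whether a mini-batch belongs to this stage is determined by the past. We may therefore sum Lemma 3.2(c) over the stage. Combining it with the guarantees of the learners gives, at the end of the stage,
$$\mathbb E\sum_is_i\lesssim Kn/\beta+T/n\lesssim T/n.\tag{6}$$

**Existence of the weights in (1).** Maximize $\sum_Cy_C$ subject to the inequalities in (1). This linear program is feasible and bounded. At an optimum, every set $C$ is left by some pair whose constraint is tight.

Form a digraph $A$ by keeping $b$ tight outgoing pairs at each vertex, or all of them if there are fewer. A vertex of $C$ with $b$ outgoing arcs has one that leaves $C$, so $A\in\mathcal D$. At most $b^2$ arcs of $A$ leave any set $C$. Since $s_i\ge0$,
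$$b^2\beta T\le-\hat R(A)\le\sum_{(i,j)\in A}(s_i-\hat R_{ij})\le b^2\sum_Cy_C.$$
Scaling $y$ down gives (1).

**Spending stage.** Condition on the saving stage. Call a non-adjacent pair $e$ *served* if the sets $C\subseteq O_e$ carry at least half of the total weight $\beta T$. Then $o_e\ge\beta/2$, so (5) holds.

Each vertex lies outside $O_e$ for at most $2d^2$ non-adjacent ordered pairs $e$. Each set $C$ therefore fails to lie in $O_e$ for at most $b^3/2$ of them. It follows that at most $b^3$ pairs are unserved. Give these pairs the slow rate, at a cost $\lesssim\sqrt{nT}$ each.

As before, the terms $\pi_iZ_{i\phi(i)}$ of this stage contribute $\lesssim T/n$ in expectation.

It remains to bound the terms $\frac{y_C}T\pi_i^CX_{i\phi(i)}$ in Lemma 3.2(b). There are two cases.

- *$\phi(i)\in C$.* Give the learners of $C$ the slow rate. By balance and (a), their linear terms sum to zero in expectation. By Lemma B.1, these terms contribute $\lesssim\beta\sqrt{nT}$ over all $C$.
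- *$\phi(i)\notin C$.* Over the whole stage, the term is at most $y_C$. By (1), the sum of these terms over $C$, together with the saving-stage total $\hat R_{i\phi(i)}$, is at most $s_i$. Now apply (6).

If the spending stage never starts, (6) bounds the saving-stage terms directly. The uniform part of $\nu$ and the switches add at most $6T'$. ∎

## C Lower Bound for Disjoint Clusters

We prove Theorem 4.1. The *gain* of a play under a map $\phi$ is the loss of the played action minus the loss of its image.

### C.1 Guard Trees

A guard tree has a depth $D$, a base level and a step $\kappa$. Time is divided into $2^D$ periods, identified with the leaves of a complete binary tree. Each leaf has one action, called its *heir*. Each internal node has $2(D+1)$ actions called *guards*, and one of them, chosen uniformly and independently, is its heir.

An action is *waiting*, with loss equal to the base level, until the interval of its node begins. It is then *active*, with loss $(j+1)\kappa$ below the base level, where $j$ is the depth of its node. An heir stays active throughout the interval. The other guards stay active for its first half. Afterwards the action is *retired*, with loss $3/4$.

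**Lemma C.1.** *Suppose no loss exceeds $3/4$. Let $\psi$ send the heir of each internal node to the heir of its right child, and the other guards to the heir of its left child. The expected total gain of $\psi$ is at least $\kappa/2$ times the expected number of plays of active guards. This remains true if active leaves have smaller losses than specified.*

*Proof.* A waiting guard has a waiting image, so it gains zero. A retired guard gains at least zero. A guard that is active in the second half of its interval gains at least $\kappa$.

In the first half, a non-heir gains at least $\kappa$ and the heir loses at most $D\kappa$. At that time the player's action is independent of which guard is the heir. Its expected gain is therefore at least $\kappa-\frac{(D+1)\kappa}{2(D+1)}=\kappa/2$. ∎

### C.2 Constructing the Losses

Since $R_T^*\ge1$, we may assume $T\ge L^{13}$. Reduce $s$ and $p$, by factors of at most $2L$, to powers of two $2^D$ and $2^{D'}$. Do so in such a way that each either equals one or has shrunk by a factor of at least $L$. This leaves room for the guards and spare clusters used below.

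Reduce $s,p,z$ further if needed, so that $m=spz\le T/L^{13}$. All these reductions cost only polylogarithmic factors in the claimed bound.

Put $b=k+3/2$, and define
$$\rho^{3b-1}=L^5T/m,\qquad\epsilon=\rho^{-b}L^{-5},\qquad\delta_j=\epsilon\rho^j,\qquad\delta=\delta_{k+1}=\rho^{-1/2}L^{-5}.$$
Since $3b-1\le\frac72(k+1)$, we have
$$\rho\epsilon^3T/m=L^{-20},\qquad\epsilon/\delta\le L^{-5},\qquad\rho\epsilon\le L^{-5}.\tag{7}$$

There are $s$ *epochs*, each consisting of $p$ *phases* of length $\lfloor T/(sp)\rfloor$. They cover at least $T/2$ rounds. The remaining rounds have zero losses and are ignored. All random choices below are independent.

**Noise.** Let $W_0=0$, and let $W_t$ be $W_{\mathrm{pa}(t)}$ plus a centered Gaussian with standard deviation $\delta/L$. Here $\mathrm{pa}(t)$ is $t$ minus the largest power of two dividing $t$. Each $W_t$ is a sum of at most $\log_2(2T)$ increments, and each round lies in at most $\log_2(2T)$ of the intervals $(\mathrm{pa}(t),t]$ (Dekel et al., 2014). Let the variables $\xi_t(v)$ be centered Gaussians with standard deviation $1/L$.

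**Choice of clusters.** Reserve one cluster for the first epoch. For each later epoch reserve two, and choose one by a fair coin. All vertices of a chosen cluster have loss $1/2$ before its epoch.

**The current cluster.** During its epoch, a chosen cluster has level $\theta_t=\frac12-(D+2)\delta+W_t$. It consists of three parts.

- An *inner* guard tree over the $p$ phases has base $\theta_t$ and step $\epsilon$. The leaf action of a phase is that phase's *default*.
- Each hidden vertex $v$ has loss $\theta_t+\xi_t(v)$. Each phase is *marked* with probability $L^{-2}$. In a marked phase, one uniformly chosen hidden vertex is *favored*: its loss is lowered by $\Delta=(D'+2)\epsilon$.
- For each $j=1,\dots,k$, two *rungs* of level $j$ have loss $\theta_t+\delta_j$.

The inner tree and the hidden vertices form the *core*, which we also call level $0$.

**After the epoch.** At each level $j\ge1$, a fair coin chooses one *live* rung, which has loss $3/4-j/L$ from then on. The other rung and the whole core have loss $3/4$.

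**Other vertices.** An *outer* guard tree over the $s$ epochs has base $1/2$ and step $\delta$. Its guards lie outside the reserved clusters. Its leaf action for an epoch is the heir of the root of that epoch's inner tree. All remaining vertices, including those of unchosen clusters, are *idle* and always have loss $1/2$.

Finally, clip all losses to $[0,1]$.

Let $r\ge2$ be twice the worst-case regret of a given algorithm. Taking $\phi$ to be the identity shows that the expected number of switches is at most $r$.

When computing gains, we remove $\xi$ and truncate $W_t$ to $[-\delta,\delta]$, so that all losses lie in $[1/4,3/4]$. For a map determined by the adversary's discrete choices, this changes the expected total gain by at most one. Indeed, $\xi_t$ is centered and independent of the map and of $a_t$. Moreover, Gaussian tail bounds show that truncation or clipping occurs with probability at most $(2KT)^{-100}$. Hence **every such map has expected total gain at most $r$.**

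Suppose, for a contradiction, that $r\le\epsilon T/L^6$. All counts of plays below are expectations. Each map is applied to all chosen clusters at once and fixes the actions not mentioned.

### C.3 Plays Outside the Current Cluster

*Guards and idle vertices.* By Lemma C.1, active outer guards are played at most $2r/\delta$ times. Now map all outer guards and idle vertices to the heir of the outer root. Active guards lose at most $D\delta$, and the other mapped plays gain at least $\delta$. Outer guards and idle vertices are therefore played at most
$$(2D+3)r/\delta\le\rho\epsilon T$$
times in total.

*Early plays.* Before an epoch starts, its two reserved clusters are indistinguishable. Early plays of chosen clusters thus have the same expected count as early plays of unchosen ones, which is at most $\rho\epsilon T$.

*Late plays.* Let $n_j$ count plays of level $j$ during the cluster's own epoch. For $j\ge1$, map the non-live rung of level $j$ to the heir of the inner root. This gains at least $\delta_j$ per play during the epoch, and zero at other times. The choice of live rung is independent of the plays during the epoch, so $n_j\le2r/\delta_j$. Since $n_0\le T$,
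$$\delta_{j+1}n_j\le\rho\epsilon T\qquad(0\le j\le k).$$

Next, map level $j$ to the live rung of level $j+1$, or to the heir of the outer root if $j=k$. A play gains at least zero before the epoch, loses at most $L\delta_{j+1}$ during it, and gains at least $1/L$ after it. Late plays of level $j$ therefore number at most
$$L(r+L\delta_{j+1}n_j)\le2L^2\rho\epsilon T.$$

Summing these bounds, the number of plays outside the current cluster satisfies
$$N_{\rm out}\le L^3\rho\epsilon T\le T/L^2.\tag{8}$$

### C.4 Plays of the Defaults

Rungs of the current cluster are played at most $2kr/\epsilon\le T/L^5$ times. By (8), the current core is played at least $0.49T$ times.

Call such a play *good* if it is of an active inner guard, the current default, or the favored vertex. Map the core to the heir of the inner root. Good plays lose at most $L\epsilon$. Other plays of the current core gain at least $\epsilon$, and plays outside the epoch gain zero. The number of good plays is therefore at least
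$$\frac{0.49T-r/\epsilon}{L+1}\ge\frac{0.48T}L.$$

By Lemma C.1, at most $2r/\epsilon$ of them are of guards. At most $T/L^2$ are of favored vertices. Let $N_u$ be the random number of plays of the default of phase $u$ during that phase. We conclude that
$$\sum_u\mathbb EN_u\ge T/(3L).\tag{9}$$

### C.5 Marked Phases Cannot Be Detected

Fix a phase $u$, the player's random seed, and all of the adversary's discrete choices except the marking and favored vertex of $u$. Consider the actions up to the end of $u$. Let $\mathcal Q_0$ be their law when $u$ is unmarked, and $\mathcal Q_v$ their law when $v$ is favored. Define
$$c_t=1\{t\in u,\ a_t=v\},\qquad c_t'=1\{t\in u,\ a_t\ne v,\ v\in N(a_t)\}.$$

Playing $v$ reveals no other loss that involves $W_t$. The feedback when $v$ is favored thus equals the unmarked feedback computed from $W_t-\Delta c_t$ and $\xi_t(v)-\Delta c_t'$. The actions are the same function of the noise in both cases. The chain rule for these Gaussian processes and data processing give
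$$\mathrm{KL}(\mathcal Q_0\|\mathcal Q_v)\le\frac{\Delta^2L^2}2\,\mathbb E_{\mathcal Q_0}\Big[\delta^{-2}\sum_t(c_t-c_{\mathrm{pa}(t)})^2+\sum_tc'_t\Big].$$

Each change in the sequence $(c_t)$ contributes to at most $L$ terms of the first sum. Summed over $v$, the number of changes is at most one plus twice the number of switches in the phase. Also, $c_t'=1$ only when $a_t$ is outside the current cluster, and then for at most $L$ choices of $v$.

Now average over $u$, $v$ and the choices that were fixed. Conditioning on $u$ being unmarked at most doubles a nonnegative expectation. Using $\Delta\le L\epsilon$, (7) and (8), the average divergence is at most
$$\frac{L^5\epsilon^2}m\Big[\frac{2r+m}{\delta^2}+N_{\rm out}\Big]\le L^5\big(2L^{-16}+L^{-10}+L^{-17}\big)\le2L^{-5}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $L^{-5/2}$. Together with (9), this gives
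$$\sum_u\mathbb E[N_u\mid u\text{ marked}]\ge\frac T{3L}-\frac T{L^{5/2}}\ge\frac T{4L}.$$

Finally, map the default of each marked phase to that phase's favored vertex. A play gains $\epsilon$ during the phase and at least zero at all other times. Hence $r\ge\epsilon T/(4L^3)$, a contradiction.

It follows that $r>\epsilon T/L^6\ge L^{-14}\Psi_b(m)$. ∎

## D Lower Bound for Undirected Graphs

We prove Theorem 4.2. By the last remark of Section 2, we may assume $d\le\lceil\log_2T\rceil$. Let $k=\lceil d/2\rceil-1$, so that $2k+1\le d$. By Theorem 4.1, it suffices to find clusters with $spz=\tilde\Omega(K\gamma)$.

**Case 1: $\gamma<16(1+\ln K)$ or $K<4d$.** Here $\gamma$ is logarithmic, and we take $z=1$. Choose a maximal family of disjoint sets, each consisting of a vertex and $d$ of its non-neighbors. Let $U$ be their union. If $|U|\ge K/(4d)$, these sets give at least $K/(4d(d+1))$ clusters with $p=1$.

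Otherwise, consider the vertices outside $U$ that have at least $d$ non-neighbors. By maximality, each has a non-neighbor in $U$, and we assign it to one. Discard the vertices of $U$ that receive fewer than $d$ assignments. At least $K/2-d|U|\ge K/4$ assigned vertices remain.

Each remaining vertex of $U$ is the hidden vertex of a cluster formed with the vertices assigned to it. Group these clusters by size, up to factors of two. Keep the group with the most assigned vertices, and trim its clusters to their smallest number $x\ge d$ of assigned vertices. Then $p=x-2k\ge x/d$, so $sp=\tilde\Omega(K)$.

**Case 2: all other graphs.** The fractional domination number satisfies $\gamma^*\ge\gamma/(1+\ln K)\ge16$ (Lovász, 1975). By linear programming duality, there is a distribution on $V$ that gives each set $N(w)$ probability at most $1/\gamma^*$.

Draw $z_0=\lfloor\gamma^*/16\rfloor$ independent samples from it. Each of the following events has probability at least $7/8$.

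- At most $K/2$ vertices are equal or adjacent to a sample.
- At most $z_0/2$ samples are equal or adjacent to another sample.
- No neighborhood contains more than $L$ samples.

The first two bounds follow from Markov's inequality. The third event fails with probability at most $K16^{-L}$.

Fix an outcome in which all three hold. Let the hidden vertices be the samples that are neither equal nor adjacent to another sample. Add the vertices that are neither equal nor adjacent to any sample. This is one cluster with $z\ge z_0/2$ and $p\ge K/2-2k\ge K/4$, so $spz=\tilde\Omega(K\gamma)$. ∎
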